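# Worst-Case Complexity of the Gauss-Newton-MBFGS Method for the Nonlinear Least Squares Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how many iterations the Gauss-Newton-MBFGS method of Wang, Li and Qi may need to reduce the gradient norm to $\epsilon$, given bounds on the initial data, the Jacobian and its Lipschitz constant. The method uses a structured secant vector and a shift of size at least $C\|g\|^\alpha$. Suppose that $\alpha\ge1$ and that nearly singular Gauss-Newton matrices are regularized. We show that the worst case has exact order $\epsilon^{-2-2\alpha}$ with Armijo search and $\epsilon^{-3(1+\alpha)/2}$ with Wolfe-Powell search. The examples depend on $\epsilon$, have three variables and start from the identity matrix, and the second bound is attained with exact line search. If the gradient difference replaces the structured vector, then $O(\epsilon^{-2-\alpha})$ Wolfe-Powell steps suffice. Hence, for $\alpha>1$, using the least squares structure makes the worst case polynomially slower. We also show that without the regularization, the method started from a Gauss-Newton matrix has no uniform iteration bound for any $\alpha>0$.

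**Keywords:** least squares problems, structured secant equation, MBFGS method, iteration complexity, lower bounds

## 1. Introduction

Given a twice continuously differentiable map $R=(r_1,\dots,r_m)^T:\mathbb R^n\to\mathbb R^m$ with Jacobian $J$, we consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|R(x)\|^2. \tag{1.1}$$

Its gradient is $g=J^TR$. For iterates $x_k$, we write $g_k,J_k,R_k$ for the values at $x_k$, and put $s_k=x_{k+1}-x_k$ and $\gamma_k=g_{k+1}-g_k$. An ordinary quasi-Newton method learns curvature from $\gamma_k$. Structured methods [1, 5, 8] use instead

$$\hat y_k=J_{k+1}^TJ_{k+1}s_k+(J_{k+1}-J_k)^TR_{k+1}. \tag{1.2}$$

Wang, Li and Qi [17] combined (1.2) with the modified BFGS (MBFGS) update of Li and Fukushima [10] and the Gauss-Newton switch of Fletcher and Xu [8]. Their update adds at least $C\|g_{k+1}\|^\alpha s_k$ to $\hat y_k$. They proved that $\liminf\|g_k\|=0$ when the level set is bounded, and that the local convergence at a nondegenerate solution is superlinear or quadratic. We ask how far their global theorem can be made quantitative.

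The natural benchmark is the bound $O(\epsilon^{-2})$ on the number of iterations needed to reach $\|g_k\|\le\epsilon$. It holds for a Levenberg-Marquardt method [16] and is essentially sharp for steepest descent [3]. Global complexity bounds for the BFGS method were obtained in [9, 14] for strongly convex functions and in [7] for convex functions. For nonconvex functions the unmodified method can fail, as shown by Dai [4], Mascarenhas [11, 12] and Diao [6]. Their examples do not apply to the method of [17], which converges. We know of no published complexity bound for that method, and of no result that separates the complexity exponents of $\hat y_k$ and $\gamma_k$.

In this paper, we prove the following bounds on the class of problems in Assumption A below. In the table, $\alpha\ge1$, the initial matrices are uniformly positive definite, and nearly singular Gauss-Newton matrices are regularized as suggested in [17]. The last column corresponds to the exponent that the experiments of [17] use for small gradients.

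| Secant vector | Line search | Iterations | Order for $\alpha=2$ |
|---|---|---|---|
| $\hat y_k$ | Armijo | exact order $\epsilon^{-2-2\alpha}$ | $\epsilon^{-6}$ |
| $\hat y_k$ | Wolfe-Powell | exact order $\epsilon^{-3(1+\alpha)/2}$ | $\epsilon^{-9/2}$ |
| $\gamma_k$ | Wolfe-Powell | $O(\epsilon^{-2-\alpha})$ | at most $\epsilon^{-4}$ |

The gap between the last two rows comes from the error $\hat y_k-\gamma_k=O(\|s_k\|^2)$, which is harmless in the local theory. We show that along suitable paths this error can be prescribed freely by adding residuals whose squares have a constant sum. These residuals leave the gradient unchanged, but they can cancel the curvature that the Wolfe-Powell conditions provide. The loss disappears if one restores a curvature test of Al-Baali, Fletcher and Xu, which is recalled in [17, (4.2)] but is not part of the algorithm proposed there.

The regularization is optional in [17]. We show that it is needed for any uniform iteration bound.

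Our upper bounds adapt the trace and determinant argument of Powell [13] and Byrd and Nocedal [2]. They hold for all $\alpha>0$, but we do not prove that they are sharp for $\alpha<1$. For the lower bounds we prescribe the iterates first and interpolate afterwards, as in [3, 4]. Whitney's extension was used in this way by Mascarenhas [12], to whom we also owe the idea of writing BFGS matrices as sums of outer products of consecutive gradients. Our examples depend on $\epsilon$. Their level sets are bounded, but not uniformly in $\epsilon$.

Section 2 states the method and proves the upper bounds. Section 3 constructs residuals that realize a prescribed run. Sections 4 and 5 give the lower bounds for the two line searches.

## 2. The Algorithm and Its Complexity

Fix constants $C,\alpha>0$, $\rho,\eta\in(0,1)$ and $0<\sigma<\sigma'<1$. Let

$$\mu_k=C\|g_{k+1}\|^\alpha,\qquad y_k=\hat y_k+\Big(\mu_k+\max\Big\{-\frac{\hat y_k^Ts_k}{\|s_k\|^2},0\Big\}\Big)s_k. \tag{2.1}$$

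We write the BFGS update in two stages:

$$W_k=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k},\qquad B_k^+=W_k+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.2}$$

If $B_k$ is positive definite, then $0\preceq W_k\preceq B_k$ and $W_ks_k=0$. By [17, (2.6)], the method can be stated as follows.

**Algorithm 1** (The Gauss-Newton-MBFGS Method [17])

**Step 0** Choose $x_0$ and a positive definite matrix $B_0$. Set $k=0$.

**Step 1** If $g_k=0$, stop. Otherwise set $p_k=-B_k^{-1}g_k$.

**Step 2** (Armijo search) Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\lambda p_k)\le f(x_k)+\sigma\lambda g_k^Tp_k. \tag{2.3}$$

Set $x_{k+1}=x_k+\lambda_kp_k$.

**Step 3** If $f(x_k)-f(x_{k+1})\ge\eta f(x_k)$, *restart* with $B_{k+1}=J_{k+1}^TJ_{k+1}$. Otherwise set $B_{k+1}=B_k^+$. Increase $k$ by one and return to Step 1.

With *Wolfe-Powell search*, which is also tested in [17], Step 2 takes any $\lambda_k>0$ that satisfies (2.3) and

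$$g_{k+1}^Ts_k\ge\sigma' g_k^Ts_k. \tag{2.4}$$

**Remark** Following the remark after Algorithm 1 in [17], the *regularized* algorithm adds $\beta\|R_{k+1}\|^\kappa I$ to a restart matrix whose least eigenvalue is below a fixed positive tolerance. Here $\beta>0$ and $\kappa\in[1,2]$ are fixed. Without regularization, we consider only runs whose restart matrices are nonsingular.

**Assumption A** The level set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded. For a given $\Lambda\ge1$ and all $x,x'$ in the convex hull of $\Omega$,

$$\|R_0\|\le\Lambda,\quad \|B_0\|\le\Lambda,\quad \|J(x)\|\le\Lambda,\quad \|J(x)-J(x')\|\le\Lambda\|x-x'\|.$$

Every problem covered by [17, Theorem 2.1] satisfies this assumption for some $\Lambda$. In this section, $c$ denotes positive constants that depend only on $n$, $\Lambda$ and the parameters of the algorithm.

Expanding (1.2) gives

$$\hat y_k-\gamma_k=E_k[R]:=J_{k+1}^TJ_{k+1}s_k-J_k^T(R_{k+1}-R_k),\qquad \|E_k[R]\|\le3\Lambda^2\|s_k\|^2. \tag{2.5}$$

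The estimate follows by adding and subtracting $J_k^TJ_ks_k$. From (1.2) and (2.1) we also have

$$\|y_k\|\le c\|s_k\|,\qquad y_k^Ts_k\ge\max\{\mu_k\|s_k\|^2,\ \hat y_k^Ts_k\}. \tag{2.6}$$

Define

$$\delta_k=-g_k^Ts_k,\qquad a_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad q_k=\frac{y_k^Ts_k}{s_k^TB_ks_k}.$$

Since $B_ks_k=-\lambda_kg_k$,

$$a_k=\frac{\lambda_k\|g_k\|^2}{\delta_k},\qquad a_kq_k=\frac{\|g_k\|^2\,y_k^Ts_k}{\delta_k^2}\ge\frac{y_k^Ts_k}{\|s_k\|^2}. \tag{2.7}$$

Let $\Theta_N$ be the sum of $\max\{0,-\log\det B_j\}$ over $j=0$ and all $0<j<N$ for which $B_j$ is a restart matrix.

**Lemma 2.1** *Let Assumption A hold, let $0<\epsilon<1$, and suppose that $\|g_k\|>\epsilon$ for $0\le k\le N$. Then the first $N$ iterations contain at most $c(1+\log(1/\epsilon))$ restarts. If $N\ge\max\{\Theta_N,1/\epsilon\}$, then*

$$\sum_{k<N}\delta_k\le c,\qquad \sum_{k<N}a_k\le cN\epsilon^{-\alpha},\qquad \prod_{k<N}a_kq_k\le(c\epsilon^{-\alpha})^N. \tag{2.8}$$

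**Proof** We have $\epsilon^2/(2\Lambda^2)\le f(x_k)\le\Lambda^2/2$, and an iteration that causes a restart multiplies $f$ by at most $1-\eta$. This bounds the number of restarts. Summing (2.3) gives the first inequality in (2.8).

By (2.2) and (2.6),

$$\operatorname{tr}B_k^+\le\operatorname{tr}B_k-a_k+c\epsilon^{-\alpha},\qquad \det B_k^+=q_k\det B_k.$$

Split $\{0,\dots,N-1\}$ into blocks, beginning a new block at each restart matrix. The first matrix of each block has norm at most $c$. Hence, for a block $\{j,\dots,l\}$,

$$\operatorname{tr}B_l^++\sum_{k=j}^la_k\le c(l-j+1)\epsilon^{-\alpha},\qquad \prod_{k=j}^lq_k=\frac{\det B_l^+}{\det B_j}\le\frac{(cN^{1+\alpha})^n}{\det B_j}.$$

Summing over the blocks gives the second inequality in (2.8), and also

$$\sum_{k<N}\log q_k\le c(1+\log N)^2+\Theta_N\le cN.$$

The third inequality now follows from the arithmetic-geometric mean inequality for the $a_k$. □

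**Theorem 2.1** *Let Assumption A hold, let $\alpha>0$ and $0<\epsilon<1$, and suppose that $\|g_k\|>\epsilon$ for $0\le k\le N$. Then*

$$N\le c\,\epsilon^{-p}+\Theta_N, \tag{2.9}$$

*where*

*(i) $p=2+2\alpha$ with Armijo search;*

*(ii) $p=\max\{2+\alpha,\ 3(1+\alpha)/2\}$ with Wolfe-Powell search;*

*(iii) $p=2+\alpha$ with Wolfe-Powell search, if $\hat y_k$ is replaced by $\gamma_k$ in (2.1), either always or whenever $\hat y_k^Ts_k<0.01\,\gamma_k^Ts_k$.*

*For the regularized algorithm with $B_0\succeq\Lambda^{-1}I$, the term $\Theta_N$ can be omitted.*

**Proof** It suffices to treat small $\epsilon$ and $N\ge\max\{\Theta_N,\epsilon^{-p}\}$. Then (2.8) holds.

(i) Let $U=\{k<N\mid\lambda_k=1\}$ and $u=|U|$. By (2.7), $a_k\delta_k>\epsilon^2$ on $U$. The Cauchy-Schwarz inequality and (2.8) give $u^2\epsilon^2\le cN\epsilon^{-\alpha}$. Since $N\ge\epsilon^{-2-2\alpha}$,

$$u/N\le c\epsilon^{\alpha/2}\le1/2. \tag{2.10}$$

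If $k\notin U$, the least positive $\lambda$ that gives equality in (2.3) is smaller than $\lambda_k/\rho$. The corresponding segment lies in $\Omega$, where $g$ has Lipschitz constant $2\Lambda^2$. It follows that $\rho(1-\sigma)\delta_k\le\Lambda^2\|s_k\|^2$. By (2.6) and (2.7),

$$a_kq_k\ge c^{-1}\epsilon^{2+\alpha}/\delta_k\quad(k\notin U),\qquad a_kq_k\ge C\epsilon^\alpha\quad(k\in U).$$

We multiply these inequalities and use $\prod_{k\notin U}\delta_k\le(c/(N-u))^{N-u}$. Together with (2.8), this gives

$$\epsilon^2(N-u)\le c\,(c\epsilon^{-2\alpha})^{N/(N-u)}.$$

By (2.10), the exponent is at most $1+c\epsilon^{\alpha/2}$. As $\epsilon^{\alpha/2}\log(1/\epsilon)$ is bounded, the right side is at most $c\epsilon^{-2\alpha}$. This proves (i).

(ii) By (2.4)–(2.6), $y_k^Ts_k\ge(1-\sigma')\delta_k-3\Lambda^2\|s_k\|^3$. So either $y_k^Ts_k\ge(1-\sigma')\delta_k/2$ or $\|s_k\|^3\ge\delta_k/c$. Using $y_k^Ts_k\ge C\epsilon^\alpha\|s_k\|^2$ in the second case, we obtain

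$$y_k^Ts_k\ge c^{-1}\min\{\delta_k,\ \epsilon^\alpha\delta_k^{2/3}\}. \tag{2.11}$$

The numbers $D_k=\max\{1,N\delta_k\}$ have arithmetic mean at most $c$. By (2.7) and (2.11),

$$a_kq_k\ge c^{-1}\epsilon^2D_k^{-4/3}\min\{N,\ \epsilon^\alpha N^{4/3}\}.$$

Taking geometric means and using (2.8), we get $\min\{N,\epsilon^\alpha N^{4/3}\}\le c\epsilon^{-2-\alpha}$. This proves (ii).

(iii) The bounds $\|y_k\|\le c\|s_k\|$ and $y_k^Ts_k\ge\mu_k\|s_k\|^2$ still hold, and so does Lemma 2.1. In place of (2.11) we now have $y_k^Ts_k\ge0.01(1-\sigma')\delta_k$. The argument for (ii) then gives $N\le c\epsilon^{-2-\alpha}$.

Finally, $\|R_k\|\ge\epsilon/\Lambda$, so the eigenvalues of a regularized restart matrix are at least $\epsilon^2/c$. Lemma 2.1 then gives $\Theta_N\le c(1+\log(1/\epsilon))^2$, which is absorbed in $c\epsilon^{-p}$. □

## 3. The Construction of Residuals

From now on $n=3$, and $e_1,e_2,e_3$ are the coordinate vectors. A vector is *horizontal* if its third component is zero. All steps will lie in the cone

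$$S=\{(a,b,0)^T\mid a>0,\ |b|\le a/2\}.$$

We fix two $C^\infty$ functions. The function $\omega\ge0$ has compact support in $(0,1)$ and integral one. The function $\chi:[0,\infty)\to[0,1]$ equals one near zero and vanishes on $[1/4,\infty)$.

A *plan* consists of a positive definite matrix $B_0$, steps $s_0,\dots,s_N\in S$, stepsizes $\lambda_0,\dots,\lambda_N>0$, and vectors $y_0,\dots,y_{N-1}$ with $y_k^Ts_k>0$. It determines

$$x_k=\sum_{j<k}s_j,\qquad B_{k+1}=B_k^+,\qquad g_k=-B_ks_k/\lambda_k,$$

and hence $\gamma_k$, $\mu_k$ and $\delta_k>0$. We say that the plan has *bound* $M$ if, for all indices concerned,

$$\|s_k\|\le M,\qquad \|g_k\|\le M,\qquad \sum_{k<N}\delta_k\le M, \tag{3.1}$$

$$\|y_k\|\le M\|s_k\|,\qquad y_k^Ts_k\ge\mu_k\|s_k\|^2, \tag{3.2}$$

$$\|y_k-\gamma_k-\mu_ks_k\|\le M\|s_k\|^2. \tag{3.3}$$

Let $\operatorname{dist}(x)$ be the distance from $x$ to $\{x_0,\dots,x_N\}$. Constants in this section may depend on $M$ and the parameters of the algorithm, but never on $N$. We first construct an objective function.

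**Lemma 3.1** *For every $M$ there is an $L$ with the following property. For every plan with bound $M$ and every $K\ge L+1$, there is a function $\Phi\in C^\infty(\mathbb R^3)$, whose Hessian is bounded in terms of $M$ and $K$, such that*

$$\Phi(x_k)=-\sum_{j<k}\delta_j,\qquad \nabla\Phi(x_k)=g_k, \tag{3.4}$$

$$\Phi(x)\ge\Phi(x_k)+g_k^T(x-x_k)-L\|x-x_k\|^2+K\operatorname{dist}(x)^2 \tag{3.5}$$

*for all $x$ and $k$. Moreover, $\Phi\ge-M-M^2/4$ and $\Phi$ has bounded level sets.*

**Proof** Let $T_k(x)=-\sum_{j<k}\delta_j+g_k^T(x-x_k)$. Conditions (3.1)–(3.3) imply $\|\gamma_k\|\le c\|s_k\|$. Since the steps lie in $S$, the path between $x_j$ and $x_k$ has length at most $2\|x_j-x_k\|$. Up to sign, $T_j(x_j)-T_k(x_j)$ is the sum of $(g_i-g_k)^Ts_i$ along this path. Therefore

$$\|g_j-g_k\|\le c\|x_j-x_k\|,\qquad |T_j(x_j)-T_k(x_j)|\le c\|x_j-x_k\|^2. \tag{3.6}$$

We use Whitney's partition of unity [15, Chapter VI, §1] on the complement of the iterates. It consists of nonnegative $C^\infty$ functions $\pi_i$ with sum one and locally finite supports. For an absolute constant $c_0$, each point lies in at most $c_0$ supports, and each $x\in\operatorname{supp}\pi_i$ satisfies

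$$\operatorname{diam}(\operatorname{supp}\pi_i)\le c_0\operatorname{dist}(x),\qquad \|\nabla^l\pi_i(x)\|\le c_0\operatorname{dist}(x)^{-l}\quad(l=1,2).$$

Let $x_{k(i)}$ be an iterate nearest to $\operatorname{supp}\pi_i$. Then $\|x-x_{k(i)}\|\le(1+c_0)\operatorname{dist}(x)$ on that support. Put

$$F(x)=\sum_i\pi_i(x)T_{k(i)}(x),\qquad D(x)=\sum_i\pi_i(x)\|x-x_{k(i)}\|^2.$$

Near $x_k$, only terms with $k(i)=k$ occur. Thus $F$ and $D$ extend smoothly, and equal $T_k$ and $\|x-x_k\|^2$ there. We have $D\ge\operatorname{dist}^2$, and the product rule bounds $\nabla^2D$ by an absolute constant.

If $x_k$ is an iterate nearest to $x$, write $F=T_k+\sum_i\pi_i(T_{k(i)}-T_k)$. By (3.6), each difference that occurs at $x$ is $O(\operatorname{dist}(x)^2)$ and has gradient $O(\operatorname{dist}(x))$. Hence $\|\nabla^2F\|\le2L$ for some $L$ that depends only on $M$.

The function $\Phi=F+KD$ satisfies (3.4) and (3.5). Taking a nearest iterate in (3.5) gives $\Phi\ge-M-M\operatorname{dist}+\operatorname{dist}^2$, which proves the last assertion. □

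The next lemma writes such a function, up to a constant, as a sum of squares with the planned secant vectors.

**Lemma 3.2** *Let a plan have bound $M$. Let $\Phi\in C^\infty(\mathbb R^3)$ satisfy (3.4), $\Phi\ge-M$ and $\|\nabla^2\Phi\|\le M$. For every $A$ that is sufficiently large in terms of $M$, there is a $C^\infty$ map $R:\mathbb R^3\to\mathbb R^7$ with the following properties.*

*(a) We have $f=2A^2+\Phi$, and the first and second derivatives of $R$ are bounded on $\mathbb R^3$ in terms of $M$.*

*(b) At every $x_k$, $I\preceq J_k^TJ_k\preceq2I$.*

*(c) If Algorithm 1 starts from $x_0,B_0$ and uses the planned stepsizes, then it generates $x_1,\dots,x_N$ without a restart.*

**Proof** Let $r_1=(A^2+2\Phi)^{1/2}$, which is at least one for large $A$. The function $r_1^2/2$ is nonnegative and its Hessian is bounded by $M$, so $\|\nabla\Phi\|^2\le Mr_1^2$. Consequently

$$\nabla r_1=\nabla\Phi/r_1,\qquad \nabla^2r_1=(\nabla^2\Phi-\nabla r_1\nabla r_1^T)/r_1$$

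are bounded independently of $A$. By (2.5) and (3.3), the vectors

$$u_k=y_k-\gamma_k-\mu_ks_k-E_k[r_1] \tag{3.7}$$

satisfy $\|u_k\|\le c\|s_k\|^2$. Since $E_k$ is a sum over the residuals, we look for six more residuals whose total contribution to $E_k$ is $u_k$.

Choose an orthonormal basis $b_1,b_2,b_3$ with $b_i^Te_1=1/\sqrt3$. For $s\in S$ with first component $a$,

$$b_i^Ts\ge a(1/\sqrt3-1/\sqrt6)\ge\|s\|/7.$$

Fix $i$. The knots $t_k=b_i^Tx_k$ are increasing, with gaps $l_k=b_i^Ts_k\ge\|s_k\|/7$. For large $A$, the numbers

$$\Delta_k=A\arcsin\big(b_i^T(s_k-u_k)/A\big)$$

are well defined. They satisfy $|\Delta_k-l_k|\le cl_k^2$, because $|\arcsin t-t|\le|t|^3$ for $|t|\le1/2$. Define $\varphi_i$ by $\varphi_i(0)=0$ and

$$\varphi_i'(t)=1+\sum_{k<N}\frac{\Delta_k-l_k}{l_k}\,\omega\Big(\frac{t-t_k}{l_k}\Big).$$

The summands have disjoint supports, so $|\varphi_i'|$ and $|\varphi_i''|$ are at most $c$. Also $\varphi_i'(t_k)=1$ and $\varphi_i(t_{k+1})-\varphi_i(t_k)=\Delta_k$. Put

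$$r_{2i}(x)=A\cos\frac{\varphi_i(b_i^Tx)}A,\qquad r_{2i+1}(x)=A\sin\frac{\varphi_i(b_i^Tx)}A.$$

The squares of this pair sum to $A^2$, and (a) follows. The pair contributes $b_ib_i^T$ to $J_k^TJ_k$. Thus $J_k^TJ_k=I+g_kg_k^T/r_1(x_k)^2$, which gives (b) for large $A$.

By the subtraction formula for the sine, the contribution of the pair to $E_k$ is

$$b_i\big(b_i^Ts_k-A\sin(\Delta_k/A)\big)=b_ib_i^Tu_k.$$

Summing over $i$ and using (2.5) and (3.7), we get $\hat y_k=y_k-\mu_ks_k$. By (3.2), $\hat y_k^Ts_k\ge0$, so (2.1) returns exactly the planned $y_k$. The relative decrease of $f$ is at most $M/(2A^2-M)<\eta$, so there is no restart. Part (c) follows by induction on $k$. □

## 4. The Lower Bound for Wolfe-Powell Search

In this section, we show that the exponent in Theorem 2.1(ii) is attained when $\alpha\ge1$. The iterates stay in a plane, although the gradients become almost normal to it.

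**Theorem 4.1** *Let $\alpha\ge1$ and fix the other parameters of Algorithm 1. There is a $\Lambda$ such that, for every sufficiently small $\epsilon$, there is a $C^\infty$ problem with $n=3$ and $m=7$, satisfying Assumption A with $B_0=I$, on which the algorithm with exact line search gives*

$$\|g_k\|>\epsilon\qquad\text{for all }k\le\epsilon^{-3(1+\alpha)/2}.$$

*In these iterations, each new iterate is both the first local minimizer and the unique global minimizer on the search ray, and it satisfies (2.3) and (2.4). No restart occurs, and $I\preceq J_k^TJ_k\preceq2I$.*

**Proof** We construct a plan, check that it has a bound independent of $\epsilon$, and then arrange the line searches.

*The plan.* Let $h=\epsilon^{(1+\alpha)/2}$, so that $\epsilon^\alpha\le h\le\epsilon$. Let $N=\lceil h^{-3}\rceil$ and $P=23\cdot5^\alpha C$. Define sequences of period three by the following table.

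| $k\bmod3$ | $v_k^T$ | $n_k^T$ | $\zeta_k$ |
|---|---|---|---|
| 0 | $(6,-3,0)$ | $(-1,6,0)$ | 1 |
| 1 | $(6,2,0)$ | $(-1,-2,0)$ | 0 |
| 2 | $(6,1,0)$ | $(-1,3,0)$ | 2 |

They satisfy

$$-24\le n_k^Tv_k<0,\qquad n_{k+1}^Tv_k=0,\qquad (\zeta_{k+1}-\zeta_k)\,n_{k+2}^Tv_k\ge8. \tag{4.1}$$

Let $z_k=2\epsilon+h\zeta_k\in[2\epsilon,4\epsilon]$. Let $\ell_0=\ell_1=1$, and $\ell_k=h$ for $k\ge2$. Put

$$g_0=-v_0,\qquad g_1=\epsilon n_1,\qquad g_k=Ph^2n_k+z_ke_3\quad(k\ge2),$$

$$s_k=\ell_kv_k,\qquad y_k=\ell_k(\zeta_{k+1}-\zeta_k)\,g_{k+2}/z_{k+2}.$$

By (4.1),

$$g_k^Ts_k<0,\qquad g_{k+1}^Ts_k=0,\qquad y_k^Ts_k\ge2P\epsilon^\alpha\ell_k^2. \tag{4.2}$$

We must find $\lambda_k>0$ with $B_ks_k=-\lambda_kg_k$. For $k=0$, take $\lambda_0=1$. We claim that there are numbers $\nu_k>0$ such that

$$B_k=e_3e_3^T+\nu_kg_kg_k^T+\nu_{k+1}g_{k+1}g_{k+1}^T\qquad(k\ge1). \tag{4.3}$$

This holds for $k=1$, because $W_0=e_3e_3^T+n_1n_1^T/5$ and $y_0$ is a multiple of $g_2$. If it holds for $k$, then (4.2) gives $B_ks_k=-\nu_k\delta_kg_k$, and we take $\lambda_k=\nu_k\delta_k$. The update (2.2) removes $\nu_kg_kg_k^T$ and adds a positive multiple of $g_{k+2}g_{k+2}^T$. This proves (4.3).

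*The bound.* For small $\epsilon$, we have $\epsilon<\|g_k\|\le5\epsilon$ for $k\ge1$. Moreover, $\delta_0=45$, $\delta_1=10\epsilon$, and $\delta_k\le24Ph^3$ for $k\ge2$. This gives (3.1). Since $\|y_k\|=O(\ell_k)$ and $\|s_k\|^2\le45\ell_k^2$, condition (3.2) follows from (4.2) and the choice of $P$.

Condition (3.3) is immediate for $k=0,1$, where the steps have fixed length. For $k\ge2$, the third components of $y_k$ and $\gamma_k$ both equal $z_{k+1}-z_k$. Their horizontal parts are $O(h^3/\epsilon)$ and $O(h^2)$, and $\mu_ks_k=O(\epsilon^\alpha h)$. All three quantities are $O(h^2)$, so (3.3) holds.

*The line searches.* Consider the polygon through the iterates. For $k\equiv0,1,2\pmod3$, the slope of $s_k$ is $-1/2$, $1/3$, $1/6$, respectively. Summing the later steps shows that every chord from $x_{k+1}$ to a later point of the polygon has slope at least $0$, at most $1/6$, at most $0$, respectively. So the search ray beyond $x_{k+1}$ is separated from the later part of the polygon by a slope gap of at least $1/6$. Comparing first coordinates in the remaining cases, we obtain

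$$\operatorname{dist}(x_k+ts_k)\ge c^{-1}\ell_k\min\{t,|t-1|\}\qquad(t\ge0).$$

Take $\Phi$ from Lemma 3.1, with $K$ large and independent of $\epsilon$. Fix $k<N$ and let $\psi(t)=\Phi(x_k+ts_k)$. Applying (3.5) at $x_{k+1}$ gives

$$\psi(t)\ge\psi(1)+\ell_k^2(t-1)^2\qquad(t\ge1/2). \tag{4.4}$$

It remains to make the function strictly decreasing on $[0,1]$. We have $\psi'(0)=-\delta_k$, $\psi'(1)=0$ and, by (4.4), $\psi''(1)>0$. Hence $\psi'<0$ on $[0,\nu]\cup[1-\nu,1)$ for small $\nu>0$. Let $\chi_\nu(t)=\chi(t/\nu)+\chi((1-t)/\nu)$. Define $\tilde\psi$ on $[0,1]$ by $\tilde\psi(0)=\psi(0)$ and

$$\tilde\psi'(t)=\chi_\nu(t)\psi'(t)-(1-\chi_\nu(t))\,\delta_k(1-t)-a\,\omega(t),$$

where $a$ is chosen so that $\tilde\psi(1)=\psi(1)$. As $\nu\to0$, $a$ tends to $\delta_k/2$. So for small $\nu$ we have $0<a<\delta_k$, and $\tilde\psi'<0$ on $[0,1)$.

Both $|\psi''|$ and $\delta_k$ are at most $c\ell_k^2$. It follows that $|\psi'(t)+\delta_k(1-t)|\le c\ell_k^2\min\{t,1-t\}$, and hence $|\tilde\psi''|\le c\ell_k^2$ independently of $\nu$. The difference $\tilde\psi-\psi$ vanishes near both endpoints. Its derivative of order $l=0,1,2$ is therefore at most $c\ell_k^2(t(1-t))^{2-l}$ in modulus.

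On the slab of points $x=x_k+ts_k+v$ with $0<t<1$ and $v\perp e_1$, add to $\Phi$ the function

$$(\tilde\psi(t)-\psi(t))\;\chi\Big(\frac{\|v\|}{\ell_kt(1-t)}\Big).$$

Do this for every $k<N$. The corrections are smooth, have disjoint compact supports and vanish near the iterates. Derivatives of order $l$ of the second factor with respect to $x$ are $O((\ell_kt(1-t))^{-l})$, so the corrections and their Hessians are uniformly bounded.

The $k$th correction is supported in $\|v\|\le\ell_kt/4$. By the slope gap, every earlier search ray has $\|v\|\ge\ell_kt$ in this slab. Thus the corrected function decreases strictly from $x_k$ to $x_{k+1}$ and still satisfies (4.4) for $t\ge1$.

Apply Lemma 3.2 to the corrected function, enlarging $M$ by an amount independent of $\epsilon$. Assumption A holds with a fixed $\Lambda$, and the exact line search selects the planned steps. Finally, $f(x_{k+1})=f(x_k)-\delta_k$ and $g_{k+1}^Ts_k=0$ imply (2.3) and (2.4). □

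Since no restart occurs, Theorem 4.1 applies to the regularized algorithm too. On the same problems, the regularized variants in Theorem 2.1(iii) need only $O(\epsilon^{-2-\alpha})$ iterations with any Wolfe-Powell search. For $\alpha>1$, the run above is longer by a factor of order at least $\epsilon^{-(\alpha-1)/2}$.

## 5. The Lower Bounds for Armijo Search

With Armijo search the problem determines the whole run, so we must also control the rejected trial points. We use zigzag steps, and matrices whose quadratic forms on the horizontal plane have almost rank one. Throughout this section, let

$$v_k=(2,(-1)^k,0)^T,\qquad w_k=v_{k+1}^TW_kv_{k+1}.$$

When $s_k=\ell_kv_k$, we write $d_k=\ell_k/\lambda_k$, so that $p_k=d_kv_k$. The next lemma shows how to steer the planned gradient towards a target $\bar g_{k+1}$.

**Lemma 5.1** *Suppose that $s_k=\ell_kv_k$ and $s_{k+1}=\ell_{k+1}v_{k+1}$. Let $\bar g_{k+1}^Tv_{k+1}<0$ and $\bar g_{k+1}^Tv_k\ne0$, and choose*

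$$\tau_k=\frac{\bar g_{k+1}^Tv_k}{\bar g_{k+1}^Tv_{k+1}},\qquad y_k=-\frac{\ell_k\tau_k}{d_{k+1}}\,\bar g_{k+1}. \tag{5.1}$$

*Then*

$$\frac{y_k^Ts_k}{\|s_k\|^2}=\frac{\tau_k^2\,|\bar g_{k+1}^Tv_{k+1}|}{5d_{k+1}},\qquad g_{k+1}=\bar g_{k+1}-d_{k+1}W_kv_{k+1},\qquad w_{k+1}\le\tau_k^2w_k. \tag{5.2}$$

**Proof** The first identity follows from (5.1). The second follows from $g_{k+1}=-d_{k+1}B_{k+1}v_{k+1}$ and

$$B_{k+1}v_{k+1}=W_kv_{k+1}+y_k/(\ell_k\tau_k).$$

For the inequality, let $v=v_k-\tau_kv_{k+1}$, so that $y_k^Tv=0$. Since $v_{k+2}=v_k$, $W_{k+1}v_{k+1}=0$ and $W_kv_k=0$,

$$w_{k+1}=v^TW_{k+1}v\le v^TB_{k+1}v=v^TW_kv=\tau_k^2w_k.\qquad\square$$

**Theorem 5.1** *Let $\alpha\ge1$ and fix the other parameters of Algorithm 1. There is a $\Lambda$ such that, for every sufficiently small $\epsilon$, there is a $C^\infty$ problem with $n=3$ and $m=7$, satisfying Assumption A with $B_0=I$, on which the algorithm with Armijo search gives*

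$$\|g_k\|>\epsilon\qquad\text{for all }k\le\epsilon^{-2-2\alpha}.$$

*In these iterations no restart occurs, and $I\preceq J_k^TJ_k\preceq2I$.*

**Proof** Let $P=10\cdot36^\alpha C$. The plan has a short initial phase, which makes $w_k$ very small, and a long periodic phase. All implied constants are independent of $\epsilon$.

*The initial phase.* All stepsizes in this phase equal one. Take

$$s_0=e_1,\quad y_0=P\epsilon e_1,\quad s_1=2\epsilon v_2,\quad y_1=-P\epsilon g_1,\quad s_2=(2/P)v_2.$$

Here $B_1=\operatorname{diag}(P\epsilon,1,1)$ and $g_1=-2\epsilon(2P\epsilon,1,0)^T$. Direct computation gives $y_k^Ts_k\ge P\epsilon\|s_k\|^2/5$ for $k=0,1$. Since $s_2=s_1/(P\epsilon)$ and $B_2s_1=y_1$, we have $g_2=g_1$ and $W_2=W_1$. As $v_3=4e_1-v_2$,

$$w_2=16\,e_1^TW_1e_1\le16P\epsilon.$$

Choose an even $k_0\ge4$ with $k_0=O(\log(1/\epsilon))$ and $16P\epsilon\,4^{3-k_0}\le\epsilon^{11\alpha}$. For $3\le k<k_0$, take

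$$s_k=(2/P)v_k,\qquad \bar g_k=-\epsilon\,(3,\,2(-1)^k,\,0)^T,$$

and define $y_{k-1}$ by (5.1). Then $\bar g_k^Tv_k=-8\epsilon$ and $\tau_{k-1}=1/2$. Lemma 5.1 gives $y_{k-1}^Ts_{k-1}=P\epsilon\|s_{k-1}\|^2/5$ and $w_k\le w_{k-1}/4$. In particular,

$$w_{k_0-1}\le\epsilon^{11\alpha}. \tag{5.3}$$

So far all steps and secant vectors are horizontal. Hence $W_{k-1}$ maps the horizontal plane into itself, and has rank one there, with null vector $v_{k-1}$. This gives $\|W_{k-1}v_k\|=\sqrt5\,w_{k-1}/4$. By (5.2), $\|g_k-\bar g_k\|\le32\epsilon$ and $g_k^Tv_k\le-8\epsilon$. We conclude that $\epsilon<\|g_k\|\le36\epsilon$ for $1\le k<k_0$, and that

$$\sum_{k<k_0}\delta_k\le1+O(\epsilon\log(1/\epsilon)).$$

Since $P\epsilon/5\ge C(36\epsilon)^\alpha$, condition (3.2) holds for $k<k_0-1$. Condition (3.3) is immediate for the steps of fixed length. It holds for $k=1$ because $\gamma_1=0$, while $y_1$ and $\mu_1s_1$ are $O(\epsilon^2)$.

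*The periodic phase.* Let $\theta=P\epsilon^\alpha$. Let $\lambda$ be the power of $\rho$ in $(\rho\epsilon^\alpha,\epsilon^\alpha]$, and let $T$ be the largest even integer not exceeding $1/(4\lambda)$. Starting at $k_0$, we repeat a period of $T+2$ steps $4\lceil\epsilon^{-2-\alpha}\rceil$ times. The final index $N$ satisfies

$$\epsilon^{-2-2\alpha}\le N=O(\epsilon^{-2-2\alpha}).$$

We number the positions in a period by $j=0,\dots,T+1$. This preserves parity, and position $T+2$ is position $0$ of the next period. The steps are $s_j=\ell_jv_j$ with $\ell_j=\lambda_jd_j$, where

$$(\lambda_j,d_j)=(\lambda,\epsilon)\quad(j<T),\qquad (\lambda_j,d_j)=(1,2\epsilon)\quad(j=T,T+1).$$

We call them *short* and *long* steps, respectively. The targets have the form

$$\bar g_j=z_j(\theta\xi_j+e_3),\qquad \xi_j\text{ horizontal}.$$

All remaining secant vectors, including $y_{k_0-1}$, are given by (5.1).

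Start with $z_0=4\epsilon$ and $\xi_0=-e_1/2$. For $j<T$, put

$$\xi_{j+1}=\xi_j-\frac{Cz_j^{\alpha-1}}\theta s_j,\qquad z_{j+1}=\frac{z_j}{1+\ell_j\tau_j/d_{j+1}}.$$

The recursion is explicit, because $\tau_j$ depends only on $\xi_{j+1}$. It is chosen so that

$$y_j=\bar g_{j+1}-\bar g_j+Cz_j^\alpha s_j\qquad(j<T). \tag{5.4}$$

As long as $0<z_j\le4\epsilon$, each of $-\xi_j^Tv_0$ and $-\xi_j^Tv_1$ increases in one step by an amount between $0$ and $\lambda/72$. Both start at one, and $T\lambda\le1/4$. Induction therefore gives, for $j\le T$ and $i=0,1$,

$$1\le-\xi_j^Tv_i\le1.01,\qquad 3\epsilon\le4\epsilon\,e^{-1.01/4}\le z_j\le4\epsilon,$$

with $0.99\le\tau_j\le1.01$ for $j<T$. Regrouping the factors, we also get

$$\prod_{i<j}\tau_i=\frac{\xi_0^Tv_0}{\xi_j^Tv_j}\prod_{i<j}\frac{\xi_{i+1}^Tv_i}{\xi_i^Tv_i}\le(1+\lambda/72)^T\le1.01\qquad(j\le T). \tag{5.5}$$

The two long steps return the target to its initial value. Let $z_{T+1}=12\epsilon$, and determine $\xi_{T+1}$ by

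$$\xi_{T+1}^Tv_{T+1}=-1,\qquad \xi_{T+1}^Tv_T=1-z_T/(12\epsilon).$$

Then $-3/4\le\tau_T\le-2/3$ and $\tau_{T+1}=1$. The third components of $y_T$ and $y_{T+1}$ are $12\epsilon-z_T$ and $-8\epsilon$. Hence

$$e_3^Ty_j=e_3^T(\bar g_{j+1}-\bar g_j)\qquad(j=T,T+1). \tag{5.6}$$

*The bound.* For every step from $k_0-1$ on, (5.1) and (5.2) give $\|y_k\|=O(\|s_k\|)$ and

$$\frac{y_k^Ts_k}{\|s_k\|^2}\ge\frac49\cdot\frac{3\epsilon\theta}{10\epsilon}\ge C(13\epsilon)^\alpha. \tag{5.7}$$

Thus $\|y_k\|^2/y_k^Ts_k=O(\epsilon^{-\alpha})$ in both phases, and $\|W_k\|\le\operatorname{tr}B_k=O(\epsilon^{-2-3\alpha})$.

By (5.5), the product of the $|\tau_j|$ over a whole period is less than one, and its partial products are at most $1.01$. Also $\tau_{k_0-1}=1$. Therefore (5.2) and (5.3) give $w_k\le2\epsilon^{11\alpha}$ for all $k\ge k_0-1$. For these $k$,

$$\|g_{k+1}-\bar g_{k+1}\|\le2\epsilon\,(\|W_k\|w_k)^{1/2}=O(\epsilon^{4\alpha})=O(\epsilon^{2+2\alpha}). \tag{5.8}$$

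It follows that $\epsilon<\|g_k\|\le13\epsilon$ for $k\ge k_0$, so (5.7) implies (3.2).

A short step has length of order $\epsilon^{1+\alpha}$. At such a step, the norm of the next gradient is $z_j(1+O(\epsilon^\alpha))$, so $\mu_k-Cz_j^\alpha=O(\epsilon^{2\alpha})$. By (5.4) and (5.8), the left side of (3.3) is $O(\epsilon^{1+3\alpha}+\epsilon^{2+2\alpha})=O(\|s_k\|^2)$. At a long step, (5.6) and (5.8) show that it is $O(\epsilon^{1+\alpha})=O(\epsilon^2)$. Step $k_0-1$ has fixed length. Thus (3.3) holds throughout.

Finally, $\delta_k=O(\epsilon^{2+2\alpha})$ at short steps and $\delta_k=O(\epsilon^{2+\alpha})$ at long steps. Each period contributes $O(\epsilon^{2+\alpha})$ to $\sum\delta_k$, so (3.1) holds. The plan has a bound independent of $\epsilon$.

*The line searches.* Apply Lemmas 3.1 and 3.2, with $K$ to be chosen. Every planned step satisfies (2.3), because $f(x_{k+1})=f(x_k)-\delta_k$. Unit steps are therefore accepted at once. For a short step, the earlier trial points have the form $x_k+ts_k$ with $1/\rho\le t\le1/\lambda$.

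Let $H$ be the second coordinate of $x_{k_0}$. In the periodic phase, the second coordinate of each iterate is $H$, $H+\lambda\epsilon$ or $H+2\epsilon$. That of the trial point is either $H+t\lambda\epsilon\le H+\epsilon$ or $H-(t-1)\lambda\epsilon$. The iterates of the initial phase lie behind $x_k$ in the first coordinate. Hence

$$\operatorname{dist}(x_k+ts_k)\ge(1-\rho)\,t\|s_k\|/\sqrt5. \tag{5.9}$$

By (3.5),

$$f(x_k+ts_k)-f(x_k)\ge-t\delta_k+\big(K(1-\rho)^2/5-L\big)t^2\|s_k\|^2. \tag{5.10}$$

Since $\delta_k=O(\|s_k\|^2)$ and $t>1$, the right side is positive for a large $K$ independent of $\epsilon$. All earlier trial points are rejected, and the algorithm follows the plan. □

Theorems 2.1, 4.1 and 5.1 prove the table in Section 1. Our last result shows that the regularization cannot be removed from the upper bounds. The algorithm starts from a Gauss-Newton matrix, which is also its state after an unregularized restart.

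**Theorem 5.2** *Let $\alpha>0$ and fix the other parameters of Algorithm 1. There is a $\Lambda$ such that, for every sufficiently large $N$, there is a $C^\infty$ problem with $n=3$ and $m=11$, satisfying Assumption A with $B_0=J_0^TJ_0\succ0$, on which the algorithm with Armijo search gives $\|g_k\|>1$ for $0\le k\le N$. These steps also satisfy (2.4), and $\Theta_N\le9N\log N$.*

**Proof** Let $P=2^{\alpha+1}C+4$ and $\nu=N^{-3N}$, and let $\lambda$ be the power of $\rho$ in $(\rho/N,1/N]$. Take $s_k=v_k$ and $\lambda_k=\lambda$. Define horizontal targets and the initial matrix by

$$\bar g_k^Tv_k=-3\lambda/P,\qquad \bar g_k^Tv_{k-1}=3,\qquad B_0=\tfrac P3\,\bar g_0\bar g_0^T+\nu I.$$

Formula (5.1) gives $\tau_k=\tau=-P/\lambda$, $y_k=P\bar g_{k+1}$ and $y_k^Ts_k=3P$. Also $g_0=\bar g_0-\nu v_0/\lambda$.

Since $\bar g_0^T(v_1-\tau v_0)=0$, we have $w_0\le\nu\|v_1-\tau v_0\|^2$. By (5.2), $w_k\le(cN)^{2N+2}\nu$ for $k\le N$, which tends to zero faster than any power of $1/N$. As $\|W_k\|\le\operatorname{tr}B_k=O(N)$, we obtain

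$$\max_{k\le N}\|g_k-\bar g_k\|=O(1/N).$$

The norm of $\bar g_k$ tends to $3\sqrt5/4$ as $N\to\infty$. Hence, for large $N$,

$$1<\|g_k\|<2,\qquad \delta_k=O(1/N),\qquad g_{k+1}^Ts_k=3+O(1/N).$$

In particular, (2.4) holds. The steps have fixed length and $3P\ge5\cdot2^\alpha C$, so the plan has a bound independent of $N$.

Apply Lemmas 3.1 and 3.2. All iterates have second coordinate $0$ or $1$, so (5.9) and (5.10) hold again. For large $K$, the Armijo search follows the plan.

It remains to make $B_0$ the Gauss-Newton matrix at $x_0=0$. In the proof of Lemma 3.2, replace each $\varphi_i(t)$ by $\varphi_i(t)-t\chi(|t|)$. This leaves $f$ and all $R_k$ unchanged. Since the next knot is at least $\sqrt5/7>1/4$, the only Jacobian at an iterate that changes is $J_0$. Now $J_0^TJ_0=g_0g_0^T/A^2$, and the six trigonometric residuals contribute $s_0$ to $E_0$ instead of $u_0$.

Let $q=u_0-s_0$. Since $E_0[r_1]=O(A^{-2})$, formula (3.7) gives

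$$q^Ts_0\ge3P-5\cdot2^\alpha C-3-5-O(N^{-1}+A^{-2})\ge1$$

for large $N$ and $A$. Also $g_0^TB_0^{-1}g_0=\delta_0/\lambda=O(1)$. So for a large $A$ independent of $N$, there is a $3\times3$ matrix $Q$ with $Q^TQ=B_0-g_0g_0^T/A^2$. Append the four residuals

$$\chi(\|x-x_1\|)\,\frac{q^T(x-x_1)}{(q^Ts_0)^{1/2}},\qquad \chi(\|x\|)\,Qx.$$

Their first and second derivatives are uniformly bounded. They vanish at all iterates, so they preserve $f(x_k)$ and $g_k$. They cannot decrease $f$ elsewhere, so rejected trial points remain rejected.

The first new residual adds $q$ to $E_0$, which restores $\hat y_0$, and adds nothing to the other $E_k$. The last three add nothing to any $E_k$, and they give $J_0^TJ_0=B_0$. The run is therefore unchanged. It has no restart and $\det B_0\ge\nu^3$, so $\Theta_N\le9N\log N$. □

Thus the term $\Theta_N$ in (2.9) is necessary up to a logarithmic factor in cases (i) and (ii). Without regularization, the convergence in [17, Theorem 2.1] is not uniform over the problems that satisfy Assumption A, even in three variables.
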